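# Counting Peaks in Transport Space: How Many References Does a Linear Classifier Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In many imaging tasks the label of an image is the number of objects it contains. Cattell and Rohde tested the linear optimal transport (LOT) transform on such a task, using images with one, two or three Gaussian peaks. We ask how many reference images a linear classifier needs in order to count narrow peaks of equal mass that move independently. In one dimension a single reference suffices. In dimension $d\ge2$, no single reference separates two peaks from three at all resolutions, and exactly $d$ centrally symmetric references are needed. Counting to four requires $2d-O(\log d)$ references, however they are chosen, and exactly $2d-1$ when $d-1$ is a power of two. For Gaussian references we give exact criteria. In particular, they separate two peaks from four if and only if their covariance matrices do phase retrieval. Finally, $\lfloor(d-1)\log_2N\rfloor+1$ references suffice to count to $N$. For planar images, counting to four, five, six or seven therefore takes exactly three references.

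## 1. Introduction

Images are often acquired in order to count something. An astronomer may wish to know whether a source is single or multiple, and a pathologist may record the number of fluorescent spots in a nucleus. The positions of the objects are then confounds, and each object has its own.

The LOT transform represents an image by the optimal map that carries a fixed reference onto it (Wang et al., 2013). Following the one-dimensional theory of Park et al. (2018), Cattell and Rohde (2018) studied when this representation makes image classes linearly separable. Their synthetic experiment asks a linear classifier for the number of non-overlapping Gaussian peaks in an image. With a uniform reference, they report accuracies between 88% and 93%, and they suggest boundary errors as a cause of the remaining mistakes. If each pattern moves rigidly, its transformed class is convex. If the peaks move independently, their theory does not apply. Here we study this second case, and ask what it takes to count in transport space.

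Later work on separability has concentrated on deformations of a template. Aldroubi et al. (2021) showed that, for $d\ge2$, only translations and isotropic scalings obey the composition rule for all templates. They also observed that one-bump and two-bump classes have disjoint convex hulls when $d=1$. Moosmüller and Cloninger (2023) treated perturbations of translations and scalings. Khurana et al. (2023) treated shears, and used several references to enlarge a separation. These separability results give sufficient conditions. We know of no published lower bound on the number of references that a classification task requires.

Our lower bounds come from exact linear relations between transport maps. We find these relations using mass partition theorems (Buck & Buck, 1949; Blagojević & Ziegler, 2014; Karasev et al., 2014) and the topology of projective spaces. The same topology appears in the work of Blagojević and Karasev (2012) and in phase retrieval (Edidin, 2017; Wang & Xu, 2019). Our upper bound uses references concentrated near lines. It is related to the Radon cumulative distribution transform (Kolouri et al., 2016), and to the recovery of point sets from sorted projections (Matoušek et al., 2008; Dym et al., 2025; Lester & Sørensen, 2026). Logarithmic numbers of projections occur in that problem too, as does a link with phase retrieval (Balan & Tsoukanis, 2023).

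### 1.1 Overview

Section 2 defines the transform and the classes to be separated. Section 3 states the lower bounds and the criteria for Gaussian references, and Section 4 constructs a classifier that counts. Section 5 combines these into exact values. Section 6 discusses their scope. The proofs of the four theorems are in the appendices.

## 2. Definitions and Preliminaries

### 2.1 Optimal Mass Transport

A *reference* is a probability measure $d\sigma=I_0(x)\,dx$ on $\mathbb R^d$ with finite second moment. It is *symmetric* if it is invariant under $x\mapsto 2p-x$ for some point $p$. Gaussians and uniform densities on boxes are symmetric.

Let $\mu$ be a probability measure with finite second moment. We use two standard facts.

* There is a $\sigma$-a.e. unique gradient of a convex function, $f^\sigma_\mu=\nabla\phi$, that pushes $\sigma$ onto $\mu$. It induces the unique coupling of $X\sim\sigma$ and $Z\sim\mu$ that maximizes $\mathbb E[X\cdot Z]$ (Brenier, 1991; Villani, 2009).
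* The map $\mu\mapsto f_\mu^\sigma$ is continuous from the Wasserstein distance $W_2$ to $L^2(\sigma)$. Convergence in probability is Corollary 5.23 of Villani (2009), and the norms converge because the second moments do.

### 2.2 The LOT Transform with Several References

For one reference, the LOT transform of $\mu$ is $(f_\mu^\sigma-x)\sqrt{I_0}$. This is the image of $f_\mu^\sigma\in L^2(\sigma)$ under an affine isometry, so we work with the map itself. For references $\sigma_1,\dots,\sigma_m$ we set

$$
\hat\mu=(f^{\sigma_1}_\mu,\dots,f^{\sigma_m}_\mu)\in\bigoplus_{i=1}^m L^2(\sigma_i;\mathbb R^d).
$$

The *margin* between two classes is the distance between the convex hulls of their transforms. It is positive exactly when a continuous linear functional separates the transformed classes with a gap.

### 2.3 Peak Classes

A *$k$-cloud* is a set $Y$ of $k$ points, identified with its uniform probability measure. Let $\mathbb P_k(\delta)$ be the class of $k$-clouds in the closed unit ball whose points are at least $\delta$ apart. We call $\delta>0$ the *resolution*. Each class is compact in $W_2$.

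The references *separate $k$ from $l$* at resolution $\delta$ if the margin between $\mathbb P_k(\delta)$ and $\mathbb P_l(\delta)$ is positive. They *count to $N$* if this holds for all $1\le k<l\le N$. An empty class is regarded as separated from every class.

An image with Gaussian peaks of width $\varepsilon$ is a convolution $Y^\varepsilon=Y*\mathcal N(0,\varepsilon^2I)$. Since $W_2(Y^\varepsilon,Y)\le\varepsilon\sqrt d$, continuity and compactness give

$$
\sup_{Y\in\mathbb P_k(\delta)}\|\widehat{Y^\varepsilon}-\hat Y\|\longrightarrow0\qquad(\varepsilon\to0).
$$

The margin between two image classes therefore converges to the margin between the corresponding classes of clouds. Our positive results thus hold for all sufficiently narrow peaks, and our negative results say that the margin tends to zero with the peak width.

From now on $d\ge2$, unless stated otherwise.

## 3. Counting Properties of the LOT Transform

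### 3.1 One Peak

Any single reference separates one from every $l\ge2$. Indeed, the functional $\mathbb E[(X-\mathbb EX)\cdot f^\sigma_Y(X)]$ vanishes when $Y$ is a point. For any other cloud the independent coupling is not optimal, so the functional is positive. Compactness supplies the gap.

### 3.2 Three Peaks

The next case already fails. A triangle and its reflection have the same Minkowski sum as three segments, and this identity can be realized by transport potentials.

**Theorem 1 (Two peaks versus three).**

i) *For every reference there are two 3-clouds and three 2-clouds in the unit ball whose transforms have the same average. Hence no single reference separates two from three at all resolutions.*

ii) *If $\delta\le1/2$, then no $d-1$ symmetric references separate two from three at resolution $\delta$.*

The proof is in Appendix A.

### 3.3 Four Peaks

A parallelogram is a sum of two segments. This gives a stronger obstruction, which needs no symmetry.

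**Theorem 2 (Two peaks versus four).** *Suppose that $m$ arbitrary references separate two from four at a resolution $\delta\le1/2$. Then $\mathbb{RP}^{d-1}$ immerses in $\mathbb R^{m-1}$, and*

$$
m\ge 2d-6\log_2d-7 .
$$

*If $d-1\in\{1,2,4,8,\dots\}$, then $m\ge2d-1$.*

The proof is in Appendix B.

### 3.4 Gaussian References

For Gaussian references, these two identities are the only obstructions for their respective pairs.

**Theorem 3 (Exact criteria).** *Let $\sigma_i=\mathcal N(0,\Sigma_i)$, where $\Sigma_1,\dots,\Sigma_m$ are positive definite.*

i) *These references separate two from three at every resolution if and only if the quadratic forms $z^T\Sigma_iz$ have no common zero in $\mathbb C^d\setminus\{0\}$.*

ii) *For all $2\le k<l$ there is $\delta_{k,l}>0$, depending only on $k$ and $l$, with the following property. If the forms have such a zero, then the references do not separate $k$ from $l$ at any $\delta\le\delta_{k,l}$.*

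iii) *The references separate two from four at every resolution if and only if the matrices do phase retrieval, meaning that $(x^T\Sigma_ix)_{i\le m}$ determines each $x\in\mathbb R^d$ up to sign.*

The proof is in Appendix C.

## 4. Construction of a Counting Classifier

For a unit vector $e$, let $Q_{e,\mu}$ be the quantile function of the projection of $\mu$ onto $e$. Define

$$
w_k(t)=-\frac{d}{dt}\sin^2(\pi kt)=-\pi k\sin(2\pi kt).
$$

If an $l$-cloud $Y$ has sorted projections $z_1\le\dots\le z_l$, summation by parts gives

$$
\int_0^1w_k\,Q_{e,Y}\,dt=\sum_{j=1}^{l-1}\sin^2\!\Big(\frac{\pi kj}{l}\Big)(z_{j+1}-z_j).\tag{1}
$$

This is zero when $l=k$. When $l>k$ it is nonnegative, and it can vanish only if projections coincide. In one dimension the transform is a reparametrized quantile function, so Eq. (1) shows that one reference counts to any $N$.

In higher dimensions we approximate Eq. (1) using the thin Gaussian reference

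$$
\sigma_{e,\eta}=\mathcal N\big(0,\;ee^T+\eta^2(I-ee^T)\big).
$$

With $\Phi$ the standard normal distribution function, the corresponding linear functional is

$$
\Lambda^k_{e,\eta}(\mu)=\int w_k(\Phi(e\cdot x))\;e\cdot f_\mu^{\sigma_{e,\eta}}(x)\,d\sigma_{e,\eta}(x).\tag{2}
$$

We sum Eq. (2) over directions chosen so that a cloud cannot have many coincidences in all of them.

**Theorem 4 (Counting).** *Given $m$, $N$ and $\delta>0$, there are $m$ Gaussian references that separate $k$ from $l$ at resolution $\delta$ for every pair $1\le k<l\le N$ satisfying*

$$
m\,\log\frac{l}{\gcd(k,l)}>(d-1)\log l .\tag{3}
$$

*In particular, $d$ references suffice for all coprime pairs, and $\lfloor(d-1)\log_2N\rfloor+1$ references count to $N$.*

The proof is in Appendix D.

## 5. Results

### 5.1 The Number of References

Fix $0<\delta\le1/2$. Let $R(d,N)$ be the least number of references that count to $N$ at this resolution. Define $R_{\rm sym}(d,N)$ in the same way using symmetric references. Theorems 1, 2 and 4 give our main result.

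**Corollary 5.** *We have $R(d,2)=1$ and $R_{\rm sym}(d,3)=d$. For $N\ge4$,*

$$
2d-6\log_2d-7\;\le\;R(d,N)\;\le\;R_{\rm sym}(d,N)\;\le\;\lfloor(d-1)\log_2N\rfloor+1 .
$$

*If $d-1$ is a power of two, then $R(d,N)\ge 2d-1$ for $N\ge4$, and $R(d,4)=2d-1$.*

Table 1 lists the resulting values for signals, images and volumes.

*Table 1. Number of references needed to count to $N$. Starred entries refer to symmetric references.*

| | $N=2$ | $N=3$ | $N=4,5$ | $N=6,7$ |
|---|---|---|---|---|
| $d=1$ | 1 | 1 | 1 | 1 |
| $d=2$ | 1 | 2* | 3 | 3 |
| $d=3$ | 1 | 3* | 5 | 5 or 6 |

Any $d-1$ quadrics in $\mathbb{CP}^{d-1}$ have a common point. Theorems 3 and 4 therefore also settle infinitely many pairs in every dimension.

**Corollary 6.** *If $2\le k<l$ are coprime and $\delta\le\delta_{k,l}$, the least number of Gaussian references that separate $k$ from $l$ is exactly $d$.*

### 5.2 Examples

Take the uniform reference on $[-1,1]^2$ and the triangle $Y=\frac14\{(3,0),(0,2),(0,-2)\}$. The first point maximizes $y\cdot x$ on the region $3x_1>2|x_2|$, which is one third of the square. The other two points share the remainder equally. Lemma A1 then gives

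$$
\tfrac12\big(f_Y+f_{-Y}\big)=\tfrac13\Big(f_{\{\pm\frac3{16}(0,4)\}}+f_{\{\pm\frac3{16}(3,2)\}}+f_{\{\pm\frac3{16}(3,-2)\}}\Big).
$$

With a uniform reference on a square, as used by Cattell and Rohde, every linear classifier thus miscounts at least one of these five clouds.

In the plane, Theorem 3 shows that any two Gaussians with non-proportional covariances separate two from three. Any three with linearly independent covariances separate two from four.

In $\mathbb R^4$ there are six orthogonal projections that do phase retrieval (Xu, 2018). This property is open (Wang & Xu, 2019, Theorem 2.3), so six positive definite matrices also have it. Hence the bound $2d-1$ in Theorem 2 does not extend to all dimensions.

## 6. Discussion

The relations behind Theorems 1 and 2 hold for exact transport maps, so a better numerical solver cannot remove them. They limit the margin for narrow peaks. They do not exclude separation with a small margin at a fixed positive width, and we do not claim that they explain the particular errors reported by Cattell and Rohde.

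The references in Theorem 4 depend on $N$ and $\delta$ and are very anisotropic. We give no quantitative bound on their margin.

Two questions remain open. Our lower bound does not grow with $N$, so we do not know whether the factor $\log N$ is necessary. We have also not determined $R(d,3)$ when asymmetric references are allowed.

### 6.1 Summary and Conclusions

Above one dimension, the LOT transform with a single reference does not linearize counting, even for two and three peaks. Adding references repairs this. Counting to three takes $d$ symmetric references. Counting to four takes about $2d$ references of any kind, and exactly three for images and five for volumes.

## Appendix A. Proof of the Three-Peak Property

**Lemma A1.** *Let $Y=\{y_1,y_2,y_3\}$, let $X\sim\sigma$, and put $a_j=y_j\cdot(X-p)$ for some point $p$. Suppose that each $a_j$ is the largest with probability $1/3$ and the smallest with probability $1/3$. Suppose also that $\Pr(a_i>a_j)=1/2$ for $i\ne j$. Then*

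$$
\tfrac12\big(f^\sigma_Y+f^\sigma_{-Y}\big)=\tfrac13\sum_{i<j}f^\sigma_{\{\pm\frac34(y_i-y_j)\}}.\tag{4}
$$

*If $\sigma$ is symmetric about $p$, the condition on the largest value implies the other two conditions.*

*Proof.* Any three real numbers satisfy

$$
\tfrac12\Big(\max_ja_j+\max_j(-a_j)\Big)=\tfrac13\sum_{i<j}\tfrac34|a_i-a_j| .
$$

The two maxima and the three terms $\frac34|a_i-a_j|$ are convex functions of $X$. By hypothesis, their gradients push $\sigma$ onto the five clouds in Eq. (4). These gradients are therefore the optimal maps, and differentiating proves Eq. (4). For the last claim, symmetry gives $(a_j)$ and $(-a_j)$ the same law, and ties have probability zero. ∎

### Part i)

Project $\sigma$ onto a coordinate plane. Buck and Buck (1949) showed how to divide a planar mass into six equal sectors with three concurrent lines. We recall the argument in the generality that we need.

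First suppose that the density is positive everywhere. Each direction $\theta$ determines a unique oriented bisecting line. For a point $p$ on this line, let the rays from $p$ at angles $0<\alpha_1<\alpha_2<\pi$ to the line trisect the mass on its left. Let the rays at angles $\pi+\beta_1<\pi+\beta_2$ trisect the mass on its right.

As $p$ advances along the line, $\alpha_1$ increases strictly from $0$ to $\pi$, while $\beta_1$ decreases strictly from $\pi$ to $0$. There is thus a unique point $p(\theta)$ with $\alpha_1=\beta_1$, and it depends continuously on $\theta$. Reversing the orientation keeps this point and changes the sign of $\alpha_2-\beta_2$. Hence $\alpha_2=\beta_2$ for some $\theta$, which gives the three lines.

For a general density, mix in a Gaussian with weight tending to zero. Every half-plane with the common point on its boundary contains two whole sectors, and so has mass at least $1/3$. By tightness the common points stay bounded, and a subsequence of the configurations converges. By absolute continuity each limiting sector has mass $1/6$. In particular, the limiting lines are distinct.

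Now choose nonzero normals to the three lines, within the coordinate plane, whose sum is zero. Write them as $y_1-y_2$, $y_2-y_3$ and $y_3-y_1$. The six sectors correspond to the six orderings of the numbers $y_j\cdot(x-p)$, so Lemma A1 applies. After scaling, all five clouds lie in the unit ball. For small $\delta$ they belong to $\mathbb P_3(\delta)$ and $\mathbb P_2(\delta)$, and Eq. (4) makes the margin zero. ∎

### Part ii)

Let $\mathcal C$ be the space of ordered triples of distinct points of $\mathbb R^d$, and let $W=\{a\in\mathbb R^3:\sum a_j=0\}$. We use the following case of Theorem 1.2 of Blagojević and Ziegler (2014); see also Karasev et al. (2014).

> Every continuous map $\mathcal C\to W^{d-1}$ that is equivariant under permutations of the three indices has a zero.

To control the resolution, put $n_{jk}=(y_j-y_k)/|y_j-y_k|$ and define

$$
\rho_j(y)=\tfrac13\sum_{k\ne j}n_{jk}.
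$$

Then $|\rho_j|\le2/3$. Since the gradient of the Euclidean norm is monotone,

$$
3(\rho_1-\rho_2)\cdot n_{12}=2+(n_{13}-n_{23})\cdot n_{12}\ge2 .
$$

The other pairs behave in the same way, so $2/3\le|\rho_j-\rho_k|\le4/3$ for $j\neq k$.

Let $\sigma_i$ be symmetric about $p_i$, for $1\le i\le d-1$. Consider the map with components

$$
y\longmapsto\sigma_i\Big\{x:\ \rho_j(y)\cdot(x-p_i)=\max_k\rho_k(y)\cdot(x-p_i)\Big\}-\tfrac13 .
$$

It is equivariant. Because the $\rho_j$ are distinct and hyperplanes have measure zero, it is continuous and takes values in $W^{d-1}$. It therefore has a zero.

At this zero, Lemma A1 applies to $Y=\{\rho_1,\rho_2,\rho_3\}$ for all the references at once. The bounds above place the five clouds in $\mathbb P_3(1/2)$ and $\mathbb P_2(1/2)$, so the margin is zero. ∎

## Appendix B. Proof of the Four-Peak Property

For a unit vector $u$, let $t^i_u$ be a median of $u\cdot x$ under $\sigma_i$, and put $s^i_u(x)=\operatorname{sign}(u\cdot x-t_u^i)$. Then $f^{\sigma_i}_{\{\pm u\}}=s_u^i\,u$. Consequently $s^i_u\in L^2(\sigma_i)$ is continuous and odd in $u$, and it has mean zero. Define $F:S^{d-1}\times S^{d-1}\to\mathbb R^m$ by

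$$
F_i(u,v)=\int s^i_u\,s^i_v\,d\sigma_i .
$$

This map is continuous and satisfies

$$
F(u,v)=F(v,u)=-F(-u,v),\qquad F(u,u)=(1,\dots,1).\tag{5}
$$

Suppose that $F(u,v)=0$. For every $i$, each of the four values of $(s^i_u,s^i_v)$ then has probability $1/4$. The gradient of the convex function $\frac12|u\cdot x-t^i_u|+\frac14|v\cdot x-t^i_v|$ therefore pushes $\sigma_i$ onto $Y=\{\pm u/2\pm v/4\}$. It follows that

$$
f_Y^{\sigma_i}=\tfrac12f^{\sigma_i}_{\{\pm u\}}+\tfrac12f^{\sigma_i}_{\{\pm v/2\}}\qquad\text{for all }i.\tag{6}
$$

These clouds lie in $\mathbb P_4(1/2)$ and $\mathbb P_2(1/2)$. Under the hypothesis of Theorem 2, the map $F$ thus has no zero.

The next lemma is a parity count in the manner of Blagojević and Karasev (2012), who prove closely related statements for orthonormal pairs.

**Lemma B1.** *If $n$ is a power of two, every continuous map $F:S^n\times S^n\to\mathbb R^{2n}$ satisfying Eq. (5) has a zero.*

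*Proof.* Let $G$ be the group of order eight generated by the sign changes of $u$ and $v$ and by their exchange. It acts freely on $M=\{(u,v):u\ne\pm v\}$. Let it act on $\mathbb R^{2n}$ by the product of the two signs.

Choose $e_1,\dots,e_{2n}\in\mathbb R^{n+1}$, any $n+1$ of which are independent, and set

$$
F^0_i(u,v)=(e_i\cdot u)(e_i\cdot v).
$$

A unit vector is orthogonal to at most $n$ of the $e_i$. At a zero of $F^0$, therefore, $u$ is orthogonal to exactly $n$ of them, indexed by a set $J$, and $v$ is orthogonal to exactly the others. There are $4\binom{2n}{n}$ such zeros.

Each zero is nondegenerate. For $i\in J$ we have $dF_i^0=(e_i\cdot v)(e_i\cdot du)$, where $e_i\cdot v\ne0$ and the vectors $e_i$, $i\in J$, form a basis of $u^\perp$. The remaining components give an invertible block in $dv$.

The zeros form $\frac12\binom{2n}{n}=\binom{2n-1}{n}$ orbits. This number is odd by Lucas's theorem, because every binary digit of $2n-1$ is one.

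Now consider the equivariant homotopy $(1-t)F^0+tF$. Its coordinate sum is positive when $u=v$ and negative when $u=-v$. Its zero set is thus a compact subset of $M\times[0,1]$. The homotopy defines a section of a vector bundle of rank $2n$ over the $(2n+1)$-manifold $(M/G)\times[0,1]$.

Suppose that $F$ has no zero. Perturb this section near its zero set so that it is smooth and transverse there, keeping it fixed at $t=0$ and nonzero at $t=1$. The new zero set is a compact one-dimensional manifold with an odd number of boundary points, which is impossible. ∎

To finish the proof of Theorem 2, put $n=d-1$ and let $n'$ be the largest power of two with $n'\le n$. Restrict $F$ to $S^{n'}\times S^{n'}$. If $m\le2n'$, we may repeat coordinates and apply Lemma B1 to obtain a zero. Hence

$$
m\ge2n'+1\ge n+2 .
$$

When $n=n'$, this is the bound $m\ge2d-1$.

For general $n$, the map $F/|F|$ induces a map $\mathbb{RP}^n\times\mathbb{RP}^n\to\mathbb{RP}^{m-1}$. Since $F$ is odd in each variable, this map is *axial*, meaning that it is homotopically nontrivial on each factor. We use two published theorems, in which $\alpha(j)$ denotes the number of ones in the binary expansion of $j$.

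* If $r>n$ and there is an axial map $\mathbb{RP}^n\times\mathbb{RP}^n\to\mathbb{RP}^r$, then $\mathbb{RP}^n$ immerses in $\mathbb R^r$ (Adem et al., 1972).
* The space $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$ (Davis, 1984).

The first gives the stated immersion. In the second, take $j=\lfloor n/2\rfloor-\lceil\log_2n\rceil$. If $j\le0$, the claimed inequality is trivial. Otherwise $\alpha(j)\le\log_2n$, so $2(j+\alpha(j)-1)\le n$. Therefore

$$
m-1>4j-2\alpha(j)\ge2n-6\log_2n-6,
$$

which gives $m\ge2d-6\log_2d-7$. ∎

## Appendix C. Proof of the Gaussian Criteria

Let $X\sim\mathcal N(0,\Sigma)$. Call an $l$-cloud $Y$ *balanced* for $\Sigma$ if each $y\in Y$ maximizes $y\cdot X$ with probability $1/l$. Equivalently, $f_Y=\nabla h_Y$, where $h_Y(x)=\max_{y\in Y}y\cdot x$. Every 2-cloud is balanced.

**Lemma C1.** *If no $l$-cloud is balanced for all of $\Sigma_1,\dots,\Sigma_m$, then the references separate two from $l$ at every resolution.*

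*Proof.* Write $X=r\theta$ with $r=(X^T\Sigma^{-1}X)^{1/2}$. Then $r$ and $\theta$ are independent. Consider the continuous linear functional

$$
L_\Sigma(f)=\mathbb E\big[(r-\mathbb Er)\;\theta\cdot f(X)\big].
$$

The potential of a cloud has the form $\phi(x)=\max_{y\in Y}(y\cdot x-c_y)$. For almost every $\theta$, the function $g_\theta(r)=\theta\cdot f_Y(r\theta)$ is the derivative of the convex function $r\mapsto\phi(r\theta)$. With $r'$ an independent copy of $r$,

$$
L_\Sigma(f_Y)=\tfrac12\,\mathbb E\big[(r-r')(g_\theta(r)-g_\theta(r'))\big]\ge0 .
$$

Equality holds exactly when $\phi$ is affine on almost every ray from the origin. This is equivalent to $\phi-\phi(0)=h_Y$, that is, to $Y$ being balanced.

The sum of these functionals over the references therefore vanishes on 2-clouds and is positive on $l$-clouds. It has a positive minimum on the compact class $\mathbb P_l(\delta)$. ∎

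To identify the balanced clouds, measure lengths $\|\cdot\|$ and angles in the inner product $a^T\Sigma b$. For nonzero vectors $a$ and $b$ at angle $\gamma$, rotational invariance gives

$$
\mathbb E[\operatorname{sign}(a\cdot X)\operatorname{sign}(b\cdot X)]=1-2\gamma/\pi .
$$

Expand $\prod_{k\ne j}\frac12\big(1+\operatorname{sign}((y_j-y_k)\cdot X)\big)$ and take expectations. Terms of odd degree vanish, so

$$
\Pr(y_j\text{ maximizes }y\cdot X)=
\begin{cases}\dfrac12-\dfrac{\Gamma_j}{2\pi},&l=3,\\[2mm] \dfrac12-\dfrac{\Gamma_j}{4\pi},&l=4.\end{cases}\tag{7}
$$

Here $\Gamma_j$ is the sum of the angles at $y_j$ in all triangles of the cloud that contain $y_j$.

### Sufficiency in part i)

By Eq. (7), a balanced 3-cloud is equilateral. Let $\omega=e^{2\pi\mathrm i/3}$ and $z=y_1+\omega y_2+\omega^2y_3$. The imaginary part of $z$ is a nonzero multiple of $y_2-y_3$, so $z\neq0$. Since $1+\omega+\omega^2=0$,

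$$
z^T\Sigma z=-\big(\|y_2-y_3\|^2+\omega\|y_1-y_2\|^2+\omega^2\|y_1-y_3\|^2\big)=0 .
$$

The vector $z$ does not depend on $\Sigma$. A 3-cloud balanced for every $\Sigma_i$ thus gives a common zero of the forms. If there is no common zero, Lemma C1 applies.

### Part ii), and necessity in part i)

Let $K_k\subset\mathbb R^2$ be a regular $k$-gon of perimeter one, centered at the origin, with outer normals at the angles $\theta_0+2\pi j/k$. For $k=2$ it is a segment of length $1/2$, regarded as having two edges. Let $O$ be the rotation by $2\pi/(kl)$.

Minkowski addition adds the lengths of edges that have the same outer normal. Hence

$$
\frac1l\sum_{j=0}^{l-1}O^jK_k=\frac1k\sum_{j=0}^{k-1}O^jK_l,\tag{8}
$$

because both sides are the centered polygon $K_{kl}$. Choose $\theta_0$ so that, in each of these $k+l$ polygons, the vertices have distinct first coordinates. Let $\delta_{k,l}$ be the smallest difference that occurs.

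Let $z=a+\mathrm ib$ be a common zero of the forms. Multiplying by a complex scalar, we may assume that $a\cdot b=0$ and $|a|=1\ge|b|$ in the Euclidean inner product. The map $\iota(w)=w_1a+w_2b$ then satisfies $|w_1|\le|\iota(w)|\le|w|$. It sends the vertex sets of our polygons into $\mathbb P_k(\delta_{k,l})$ and $\mathbb P_l(\delta_{k,l})$.

The equation $z^T\Sigma_iz=0$ says that $a^T\Sigma_ia=b^T\Sigma_ib$ and $a^T\Sigma_ib=0$. Under every reference, $(a\cdot X,b\cdot X)$ is therefore a nondegenerate isotropic Gaussian. Each image cloud is consequently balanced, with potential $h_K(a\cdot x,b\cdot x)$, where $K$ is the corresponding polygon.

Support functions add under Minkowski addition. Differentiating the support functions in Eq. (8) shows that the two families of transforms have the same average. The margin is zero.

### Part iii)

We have

$$
(u+v)^T\Sigma(u+v)-(u-v)^T\Sigma(u-v)=4u^T\Sigma v .
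$$

Phase retrieval therefore fails exactly when some nonzero $u$ and $v$ satisfy $u^T\Sigma_iv=0$ for all $i$. In that case $u\cdot X$ and $v\cdot X$ are independent under each reference. After normalizing $u$ and $v$, Eq. (6) rules out separation at every $\delta\le1/2$.

Conversely, suppose that separation fails at some resolution. By Lemma C1, some 4-cloud is balanced for every $\Sigma_i$. No three of its points are collinear, since the middle one would maximize $y\cdot X$ with probability zero. Fix $i$. By Eq. (7), the three face angles at each vertex sum to $\pi$.

We now use the classical unfolding of an isosceles tetrahedron, which also applies when the four points are coplanar. Draw the triangle $y_1y_2y_3$ in a Euclidean plane. On the outer side of each edge $y_jy_k$, attach a congruent copy of the face $y_jy_ky_4$, with apex $a_{jk}$.

The points $a_{12}$ and $a_{13}$ are both at distance $\|y_1-y_4\|$ from $y_1$, and the angle condition makes $y_1$ their midpoint. Likewise,

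$$
y_2=\tfrac12(a_{12}+a_{23}),\qquad y_3=\tfrac12(a_{13}+a_{23}).
$$

Subtracting gives $\|y_2-y_3\|=\|y_1-y_4\|$. The other two pairs of opposite edges are equal for the same reason.

These three equalities say that the vectors

$$
y_1+y_2-y_3-y_4,\qquad y_1-y_2+y_3-y_4,\qquad y_1-y_2-y_3+y_4
$$

are pairwise $\Sigma_i$-orthogonal. The sum of any two of them is $2(y_1-y_j)$ for some $j\ne1$, so at most one of them is zero. The vectors do not depend on $i$, and hence phase retrieval fails. ∎

## Appendix D. Proof of the Counting Property

For a partition $P$ of a finite set $Y$, let $P(y)$ be the block containing $y$, and define

$$
c(P)=\frac1{|Y|}\sum_{y\in Y}\log|P(y)|\in[0,\log|Y|].
$$

Write $P\wedge P'$ for the common refinement and $P\vee P'$ for the finest common coarsening. We have $c(P)=\log|Y|-H(P)$, where $H$ is Shannon entropy for the uniform measure. Subadditivity of entropy, conditioned on $P\vee P'$, gives

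$$
c(P)+c(P')\le c(P\vee P')+c(P\wedge P').\tag{9}
$$

**Lemma D1.** *Given $m$, $N$ and $\delta$, there are unit vectors $e_1,\dots,e_m$ with the following property. If $Y\in\mathbb P_l(\delta)$ with $l\le N$, and $E_i$ is the partition of $Y$ by the value of $e_i\cdot y$, then*

$$
\sum_{i=1}^mc(E_i)\le(d-1)\log l .
$$

*Proof.* Choose $0<t_m<\min\{1,\delta/(2d^{3/2})\}$ and define $t_{i-1}=t_i^d/(2dN)$ for $i=m,\dots,1$. Let $e_i$ be proportional to $(1,t_i,\dots,t_i^{d-1})$. We index coordinates by $0,\dots,d-1$.

Start with $d-1$ partitions $P^0_1,\dots,P^0_{d-1}$, each into singletons. At step $i=1,\dots,m$, set $T^i_1=E_i$ and define

$$
P^i_j=P^{i-1}_j\vee T^i_j,\qquad T^i_{j+1}=P^{i-1}_j\wedge T^i_j\qquad(1\le j\le d-1).
$$

We claim that, for $v=y-y'$ with $y,y'\in Y$:

(a) if $y$ and $y'$ share a block of $T^i_j$, where $1\le j\le d$, then $|v_a|\le2d\,t_i$ for all $a<j$;

(b) if they share a block of $P^i_j$, where $1\le j\le d-1$, then $|v_a|\le2dN\,t_i$ for all $a<j$.

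Claim (b) is trivial for $i=0$. Assume it for $i-1$.

To prove (a), note that $T^i_j$ refines $E_i$, so $\sum_av_at_i^a=0$. For $j\ge2$ it also refines $P_{j-1}^{i-1}$, so $|v_a|\le2dNt_{i-1}=t_i^d$ for $a<j-1$. Every coordinate satisfies $|v_a|\le2$. Hence

$$
|v_{j-1}|\,t_i^{j-1}\le(j-1)t_i^d+2(d-j)t_i^j\le2d\,t_i^j,
$$

which proves (a).

To prove (b), join the two points by a chain of fewer than $N$ steps, each within a block of $P_j^{i-1}$ or of $T_j^i$. Each step changes a coordinate $a<j$ by at most $2d\,t_i$. This completes the induction.

For $j=d$, claim (a) gives $|v|\le2d^{3/2}t_m<\delta$. Thus $T_d^i$ consists of singletons, and $c(T^i_d)=0$. By Eq. (9),

$$
c(T^i_j)-c(T^i_{j+1})\le c(P^i_j)-c(P^{i-1}_j).
$$

Summing over $j$ and then over $i$ yields

$$
\sum_ic(E_i)\le\sum_{j=1}^{d-1}c(P_j^m)\le(d-1)\log l.\qquad∎
$$

The next lemma is a simple form of the anisotropic limit studied by Carlier et al. (2010).

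**Lemma D2.** *As $\eta\to0$, $\Lambda^k_{e,\eta}(\mu)$ converges to $\int_0^1w_kQ_{e,\mu}\,dt$, uniformly over probability measures $\mu$ on the closed unit ball.*

*Proof.* By compactness it suffices to consider $\eta_n\to0$ and $\mu_n\to\mu$ weakly. The quantile functions then converge almost everywhere and are bounded by one.

Let $X_n\sim\sigma_{e,\eta_n}$ and $Z_n=f^{\sigma_{e,\eta_n}}_{\mu_n}(X_n)$. The variable $\xi_n=e\cdot X_n$ is standard normal. Compare this optimal coupling with one in which the projections onto $e$ are coupled monotonically. The component of $X_n$ orthogonal to $e$ has expected length at most $\eta_n\sqrt d$, so

$$
\mathbb E[\xi_n\,e\cdot Z_n]\ge\int_0^1\Phi^{-1}\,Q_{e,\mu_n}\,dt-2\eta_n\sqrt d .
$$

The products $\xi_n\,e\cdot Z_n$ are uniformly integrable. Every weak limit of the law of $(\xi_n,e\cdot Z_n)$ is therefore an optimal coupling of a standard normal $\xi$ with the projection of $\mu$. By uniqueness it is the law of $(\xi,Q_{e,\mu}(\Phi(\xi)))$.

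Since $w_k\circ\Phi$ is bounded and continuous, both $\Lambda^k_{e,\eta_n}(\mu_n)$ and $\int w_kQ_{e,\mu_n}$ converge to $\int w_kQ_{e,\mu}$. ∎

To prove Theorem 4, take the directions of Lemma D1. Fix a pair $k<l$ satisfying Eq. (3), put $q=l/\gcd(k,l)$, and define

$$
\Lambda(Y)=\sum_{i=1}^m\int_0^1w_k\,Q_{e_i,Y}\,dt .
$$

By Eq. (1), this continuous function vanishes on $\mathbb P_k(\delta)$ and is nonnegative on $\mathbb P_l(\delta)$.

Suppose that $\Lambda(Y)=0$ for some $Y\in\mathbb P_l(\delta)$. In each direction, the sorted projections can then increase only at indices $j$ with $l\mid kj$, that is, at multiples of $q$. Every block of every $E_i$ thus has at least $q$ points. Lemma D1 gives $m\log q\le(d-1)\log l$, contrary to Eq. (3).

By compactness, $\Lambda\ge\kappa$ on $\mathbb P_l(\delta)$ for some $\kappa>0$. By Lemma D2, for small $\eta$ the linear functional $\sum_i\Lambda^k_{e_i,\eta}$ is at most $\kappa/3$ on $\mathbb P_k(\delta)$ and at least $2\kappa/3$ on $\mathbb P_l(\delta)$. There are finitely many pairs, so one value of $\eta$ works for all of them.

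The last assertions of the theorem follow because $q=l$ for coprime pairs and $q\ge2$ for every pair. ∎

## References

Adem, J., Gitler, S., & James, I. M. (1972). On axial maps of a certain type. *Boletín de la Sociedad Matemática Mexicana, 17*.

Aldroubi, A., Li, S., & Rohde, G. K. (2021). Partitioning signal classes using transport transforms for data analysis and machine learning. *Sampling Theory, Signal Processing, and Data Analysis, 19*.

Balan, R., & Tsoukanis, E. (2023). Relationships between the phase retrieval problem and permutation invariant embeddings. arXiv:2306.13111.

Blagojević, P. V. M., & Karasev, R. (2012). Extensions of theorems of Rattray and Makeev. *Topological Methods in Nonlinear Analysis, 40*.

Blagojević, P. V. M., & Ziegler, G. M. (2014). Convex equipartitions via equivariant obstruction theory. *Israel Journal of Mathematics, 200*.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics, 44*.

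Buck, R. C., & Buck, E. F. (1949). Equipartition of convex sets. *Mathematics Magazine, 22*.

Carlier, G., Galichon, A., & Santambrogio, F. (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM Journal on Mathematical Analysis, 41*.

Cattell, L., & Rohde, G. K. (2018). Transport-based pattern theory: A signal transformation approach. arXiv:1802.07163.

Davis, D. M. (1984). A strong nonimmersion theorem for real projective spaces. *Annals of Mathematics, 120*.

Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D., & Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

Edidin, D. (2017). Projections and phase retrieval. *Applied and Computational Harmonic Analysis, 42*.

Karasev, R., Hubard, A., & Aronov, B. (2014). Convex equipartitions: The spicy chicken theorem. *Geometriae Dedicata, 170*.

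Khurana, V., Kannan, H., Cloninger, A., & Moosmüller, C. (2023). Supervised learning of sheared distributions using linearized optimal transport. *Sampling Theory, Signal Processing, and Data Analysis, 21*.

Kolouri, S., Park, S. R., & Rohde, G. K. (2016). The Radon cumulative distribution transform and its application to image classification. *IEEE Transactions on Image Processing, 25*.

Lester, C. G., & Sørensen, R. H. (2026). How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470.

Matoušek, J., Přívětivý, A., & Škovroň, P. (2008). How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics, 22*.

Moosmüller, C., & Cloninger, A. (2023). Linear optimal transport embedding: Provable Wasserstein classification for certain rigid transformations and perturbations. *Information and Inference, 12*.

Park, S. R., Kolouri, S., Kundu, S., & Rohde, G. K. (2018). The cumulative distribution transform and linear pattern classification. *Applied and Computational Harmonic Analysis, 45*.

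Villani, C. (2009). *Optimal transport: Old and new*. Springer.

Wang, W., Slepčev, D., Basu, S., Ozolek, J. A., & Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *International Journal of Computer Vision, 101*.

Wang, Y., & Xu, Z. (2019). Generalized phase retrieval: Measurement number, matrix recovery and beyond. *Applied and Computational Harmonic Analysis, 47*.

Xu, Z. (2018). The minimal measurement number for low-rank matrix recovery. *Applied and Computational Harmonic Analysis, 44*.
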